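# A Computational Threshold for the Accuracy-Privacy Trade-off of Inference as Service

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the inference as service model of Jin and Lai, a user randomizes data to maximize inference accuracy under a budget on an $f$-divergence leakage. We ask when a globally near-optimal mapping can be computed, for finite sources given as probability tables and unrestricted output alphabets. The answer depends on the growth of the convex function $f(t)$ as $t\to0$. For efficiently computable $f$ that is bounded near $0$, which includes the Jensen-Shannon, Le Cam and Hellinger measures, we give a polynomial-time approximation scheme at every fixed budget. For efficiently computable $f$ of sublogarithmic growth, such as $\log^\gamma(1/t)$ with $\gamma<1$, we give a randomized polynomial-time constant-factor approximation at every fixed budget. For every $f$ that grows faster than $\log(1/t)$, including the $\chi^2$ measure, every constant-factor approximation is NP-hard at every fixed positive budget, assuming the Small-Set Expansion Hypothesis. Mutual information lies on the boundary, which we do not classify.**

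## I. Introduction

A device that outsources an inference task must send something about its data $Y$ to a server. If it sends a randomized version $U$, the server learns less about $Y$, but also less about the parameter $S$ that it is asked to infer. Jin and Lai [1] measure accuracy by $I(S;U)$ and leakage by $\mathbb E[f(p(Y)/p(Y|U))]$. The designer chooses the convex function $f$, and $f=-\log$ gives the leakage $I(Y;U)$.

The resulting problem is non-convex. The method of [1] treats all sufficiently regular $f$ alike, and its guarantees concern stationary points. Finding the global optimum is posed there as future work.

This paper shows that the choice of $f$ governs whether one can even approximate the global optimum. Fix a positive leakage budget, let the input be the table of a finite source, and leave the output alphabet unrestricted. The two algorithms below also require that $f$ can be evaluated efficiently.

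1. If $f$ is bounded near $0$, a single convex program of polynomial size attains any prescribed fraction $1-\varepsilon$ of the optimal accuracy (Theorem 1). This covers three of the four measures proposed in [1], including both that are used in its experiments.
2. If $f$ is sublogarithmic in the sense of (6) below, a randomized polynomial-time algorithm attains a constant fraction of the optimal accuracy (Theorem 2).
3. If $f(t)/\log(1/t)\to\infty$, attaining any constant fraction is NP-hard under the Small-Set Expansion Hypothesis (Theorem 3).

Under that hypothesis, constant-factor approximability for $f(t)\asymp\log^\gamma(1/t)$ therefore changes at $\gamma=1$. Among power divergences it changes at order one. In both families the transition occurs at the growth rate of mutual information. We do not decide the case $f=-\log$ itself.

Both algorithms construct a list of decoders, after which the design problem is convex. For unbounded $f$, the difficulty is that $Y$ may say far more about $S$ than any affordable mapping can convey. We remove the excess by repeatedly replacing a population of decoders with Bayes predictors trained on its own synthetic samples. The sample sizes decrease so quickly that the errors of all rounds remain bounded. For hardness, one random-walk construction handles subquadratic divergences. For all other superlogarithmic $f$, we combine copies of that construction on populations of very different sizes.

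For $f=-\log$ the problem is the information bottleneck [2], and versions with $f$-divergences were studied in [3]. The closest complexity result is due to Bruno and Vaccaro [4]. They prove NP-hardness for the information bottleneck, exactly and at inverse-polynomial additive error. Hirche and Winter [5] bound the output alphabet needed for an approximate solution. Boursier and Perchet [6] use the convexity of $f$-divergence leakage for utilities that are linear in the mapping. Under local differential privacy, Ravi [7] obtains constant-factor guarantees for mutual information, with the optimal factor $2/\pi$ in the high-privacy limit under a uniform prior. We know of no earlier constant-factor algorithm or constant-factor hardness result for the leakage measures classified here.

Several tools are borrowed. Theorem 1 uses Maurey's sampling argument [8]. Theorem 2 uses the chain-rule analysis of Bayes predictors [9] and truncated importance sampling as in [10]. Theorem 3 starts from the hypothesis of Raghavendra and Steurer [11] and uses the permuted, partly resampled vertex tuples of Raghavendra, Steurer and Tulsiani [12]. The link between small-set expansion and hypercontractive estimates appears in [13].

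Section II states the problem, Section III gives the algorithms and the reduction, Section IV lists examples, and Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation

The input is a rational table $P_{SY}$ on finite alphabets, with positive marginals. Write $P=P_Y$ and $N=|\mathcal Y|$. Logarithms are natural, and $D$ is the Kullback-Leibler divergence. A *mapping* is a channel $P_{U|Y}$ with finitely many outputs, so that $S-Y-U$ is a Markov chain. Equivalently, it is a finite family of posteriors $P_{Y|u}$ with probabilities $p(u)$ and average $P$.

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Adding a multiple of $t-1$ does not change the leakage, so we take $f\ge0$. The function $\phi(r)=rf(1/r)$ is convex and nonnegative. We define $\phi(0)\in[0,\infty]$ as its limit.

For a distribution $Q=rP$ on $\mathcal Y$, put
$$Q_S=\sum_yQ(y)P_{S|y},\qquad \mathcal I(Q)=D(Q_S\|P_S),\qquad \mathcal L(Q)=\mathbb E_P\,\phi(r).$$
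The accuracy is $I(S;U)=\sum_up(u)\mathcal I(P_{Y|u})$, and the leakage of [1] is $L_f(U)=\sum_up(u)\mathcal L(P_{Y|u})$. The two formulations in [1] are
$$A_f(\delta)=\sup\{I(S;U):L_f(U)\le\delta\},\tag{1}$$
$$F_f(\beta)=\sup\{I(S;U)-\beta L_f(U)\}.\tag{2}$$
Unlike [1], we do not fix $|\mathcal U|$ or impose a positive floor on $p(u|y)$. The hardness result also holds with suitable restrictions of this kind, as noted after Theorem 3.

Sending $U$ with probability $\theta$ and a blank otherwise multiplies both accuracy and leakage by $\theta$. Hence
$$I(S;U)\le A_f(\delta)\max\{1,L_f(U)/\delta\}.\tag{3}$$

Let $\ell(x)=x\log x-x+1$. The function
$$\frac{\ell(1+z)}{z^2}=\int_0^1\frac{1-s}{1+sz}\,ds\tag{4}$$
is positive, continuous and decreasing on $[-1,\infty)$. Its values at $-1,0,1$ are $1$, $1/2$ and $2\log2-1>1/3$. In particular,
$$\mathcal I\big((Q+P)/2\big)\ge\mathcal I(Q)/8.\tag{5}$$

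For $x\ge0$, let $h(x)=1+f(e^{-x})$, a nondecreasing function. We call $f$

- *bounded* if $f(0+)<\infty$;
- *sublogarithmic* if there are $\gamma\in(0,1)$ and $C_0$ such that
$$h(\lambda x)\le C_0\lambda^\gamma h(x)\quad\text{for all }\lambda,x\ge1;\tag{6}$$
- *superlogarithmic* if $f(t)/\log(1/t)\to\infty$ as $t\to0$.

We call $f$ *efficiently computable* if $f(t)$ can be evaluated to $k$ bits in time polynomial in $k$ and the length of the rational number $t$. Budgets given to algorithms are rational. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $f$ and may change between occurrences.

## III. Algorithms and Hardness Proof

### A. Fixing the decoders

A *decoder* is a distribution on $\mathcal S$. If each output $u$ is assigned a decoder $d_u$, the *gain* is
$$\mathcal G=\mathbb E\log\frac{d_U(S)}{p(S)}=I(S;U)-\sum_up(u)D(P_{S|u}\|d_u).$$
Thus the gain is at most the accuracy. For a finite list $\mathcal D$ of strictly positive decoders containing $P_S$, consider
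$$A_{\mathcal D}(\delta)=\max\{\mathcal G:\ U\text{ has one output for each }d\in\mathcal D,\ L_f(U)\le\delta\}.\tag{7}$$

The objective is linear in $P_{U|Y}$ and the constraint is convex. The uniform channel has zero leakage and is an interior feasible point. For efficiently computable $f$, the ellipsoid method [14] therefore gives a feasible solution with exponentially small error in polynomial time.

**Lemma 1:** Every mapping with decoders in $\mathcal D$ satisfies $\mathcal G\le A_{\mathcal D}(\delta)\max\{1,L_f(U)/\delta\}$.

*Proof:* Erase as in (3), assigning $P_S$ to the blank. Then merge outputs with the same decoder. Merging preserves the gain and, by convexity, does not increase the leakage. ∎

### B. An approximation scheme for bounded f

Consider the list
$$\mathcal D_{\theta,m}=\{P_S\}\cup\Big\{\theta P_S+\frac{1-\theta}m\sum_{i=1}^mP_{S|y_i}:\ y_1,\dots,y_m\in\mathcal Y\Big\}.$$

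**Lemma 2:** Let $f$ be bounded and $\varepsilon\in(0,1)$. There are a rational $\theta\in(0,1)$ and an integer $m$, depending only on $f$ and $\varepsilon$, with the following property. For every source and mapping $U$, some mapping $U'$ with decoders in $\mathcal D_{\theta,m}$ has
$$L_f(U')\le L_f(U)+\varepsilon,\qquad \mathcal G\ge(1-\varepsilon)I(S;U)-\varepsilon I(S;Y).$$

*Proof:* See Appendix A. ∎

**Theorem 1:** Let $f$ be bounded and efficiently computable, and fix $\delta>0$ and $\varepsilon\in(0,1)$. A deterministic polynomial-time algorithm returns a mapping with $L_f(U)\le\delta$ and $I(S;U)\ge(1-\varepsilon)A_f(\delta)$.

*Proof:* Let $\mathbf 1_y$ be the point mass at $y$. The mapping with posteriors $(\mathbf 1_y+P)/2$ and probabilities $p(y)$ has leakage at most $\phi(1/2)+f(0+)$. By (5), its accuracy is at least $I(S;Y)/8$. So (3) gives $A_f(\delta)\ge c\min\{1,\delta\}I(S;Y)$.

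Lemma 2 with parameter $\varepsilon'$, followed by Lemma 1, now gives
$$A_{\mathcal D_{\theta,m}}(\delta)\ge\frac{1-\varepsilon'-C\varepsilon'/\min\{1,\delta\}}{1+\varepsilon'/\delta}\,A_f(\delta).$$
Take $\varepsilon'$ small and solve (7), which has $O(N^{m+1})$ variables. If $I(S;Y)=0$, the problem is trivial. Otherwise Pinsker's inequality gives $I(S;Y)\ge2^{-\mathrm{poly}}$ in the input length, so polynomial precision suffices. ∎

### C. A constant factor for sublogarithmic f

Assume (6), with $\gamma$ rational. A *model* is a finite family of decoders $d_v$ with a prior $\pi(v)$. To *resample a model with parameter $K$*, perform the following experiment $n$ times independently.

Draw $v\sim\pi$, draw $k$ uniformly from $\{0,\dots,K-1\}$, and draw $z=(s_1,\dots,s_k)$ independently from $d_v$. Record the Bayes predictor
$$d_z(s)=\frac{\sum_v\pi(v)\,d_v(s)\prod_{i\le k}d_v(s_i)}{\sum_v\pi(v)\prod_{i\le k}d_v(s_i)}.\tag{8}$$
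The new model consists of the $n$ recorded predictors with the uniform prior.

Set
$$\sigma=\frac{1-\gamma}2,\qquad \nu=1+\log(2N),\qquad \Gamma=e^{8\nu},\qquad n=\lceil\Gamma^3\rceil.$$
Fix a constant $\Lambda$ such that
$$\Lambda^\sigma\ge64,\qquad 2\sum_{i\ge0}(2^i\Lambda)^{-\sigma^2}\le\log(3/2).\tag{9}$$
Let $T_{\max}$ be the least integer $T\ge0$ with $\Lambda^{(1-\sigma)^{-T}}\ge\nu$. Let $j_{\max}$ be a sufficiently large polynomial in the input length.

**Algorithm 1: Design the mapping by repeated resampling**

*Input:* $P_{SY}$ and $\delta$. *Initialization:* $\mathcal D=\{P_S\}$.

1. For each $0\le j\le j_{\max}$ and $0\le T\le T_{\max}$:
   - Put $\lambda_t=\Lambda^{(1-\sigma)^{t-T}}$ for $0\le t\le T$.
   - Let model $0$ have decoders $P_{S|y}$ and prior $P$.
   - For $t<T$, obtain model $t+1$ by resampling model $t$ with an integer $K_t\in[2^j\lambda_t^\sigma,\,2^{j+1}\lambda_t^\sigma]$.
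   - Add $(d+P_S)/2$ to $\mathcal D$ for every decoder $d$ of every model.
2. Repeat step 1 independently $\lceil C\nu\rceil$ times.
3. Return a solution of (7).

The analysis first bounds leakage by divergence, and then splits an unknown optimal mapping into simple pieces.

**Lemma 3:** For every $Q$ and $a\ge1$,
$$\mathcal L\big((Q+P)/2\big)\le Ch(a)\big(1+D(Q\|P)/a\big)^\gamma.$$

Call a pair $(B,b)$, with $\emptyset\ne B\subseteq\mathcal Y$ and $b>0$, a *cell* if

- $P(y|B)\ge1/(2N)$ for every $y\in B$, and
- $\mathcal I(Q')\ge b$ for every distribution $Q'$ supported on $B$.

Its *rate* is $a=1+\log(1/P(B))$. Data processing gives $b\le a$.

**Lemma 4:** For every mapping $U$, there are finitely many cells $(B_i,b_i)$, with rates $a_i$ and weights $\omega_i\ge0$, such that
$$\sum_i\omega_iP(\cdot|B_i)\le P,\qquad \sum_i\omega_ib_i\ge\frac{I(S;U)}8,\qquad \sum_i\omega_ih(a_i)\le C(1+L_f(U)).$$

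*Proof of Lemmas 3 and 4:* See Appendix B. ∎

The algorithm need not recover a cell. It finds decoders for a refinement that may have $\lambda$ times the rate, but has on the order of $\lambda^\gamma$ times the accuracy. By Lemma 3, this is enough to pay for the extra leakage.

**Proposition 1:** Let $(B,b)$ be a cell of rate $a$, with $a/b\le2^{j_{\max}}$. There is a nonrandom $\lambda\ge1$ with the following property. In one execution of step 1, the computed decoders $d_v$ can be given weights $w(v)\ge0$ and distributions $Q_v$ on $B$ such that always $\sum_vw(v)Q_v\le2P(\cdot|B)$, and
$$\mathsf I:=\mathbb E\sum_vw(v)\mathcal I(Q_v)\ge cb\lambda^\gamma,\tag{10}$$
$$\mathbb E\sum_vw(v)D(Q_v\|P)\le7a\lambda,\qquad \mathbb E\sum_vw(v)D(Q_{v,S}\|d_v)\le\mathsf I/8.\tag{11}$$

*Proof:* See Appendix C. ∎

**Theorem 2:** Let $f$ be sublogarithmic and efficiently computable. For every $\delta>0$, Algorithm 1 runs in polynomial time and returns a mapping with $L_f(U)\le\delta$. With probability at least $2/3$,
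$$I(S;U)\ge c\min\{1,\delta\}A_f(\delta),$$
where $c>0$ depends only on $f$.

*Proof:* See Appendix D. ∎

### D. Hardness for superlogarithmic f

Let $G$ be the random-walk operator of a regular undirected graph on $V$. The problem $\mathrm{SSE}(\eta,\mu)$, with $\mu\le1/2$, asks to distinguish two cases.

- *Yes:* Some $V_0\subseteq V$ of size $\mu|V|$ has the property that one step from a uniform vertex of $V_0$ stays in $V_0$ with probability at least $1-\eta$.
- *No:* For every set of size $\mu|V|$, this probability is at most $\eta$.

The Small-Set Expansion Hypothesis (SSEH) [11], [12] states that for every $\eta>0$ there is a $\mu$ for which this problem is NP-hard. We may assume $\mu|V|\ge2$.

Let $R=\lceil1/\mu\rceil$, so that $1\le\mu R\le2$. Let $\Omega=V\times[q]$, with $G$ acting on the first coordinate. The channel $W_{n,\rho}$ from $\Omega^{nR}$ to $\Omega^R$ permutes its input uniformly and retains the first $R$ entries. Independently, each retained entry takes one $G$-step with probability $\rho$, and is otherwise replaced by a uniform point of $\Omega$. A uniform input gives a uniform output. We also write $W_{n,\rho}$ for the induced linear map on densities. Norms and means on these spaces refer to the uniform measure.

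The source has the following parameters:

- integers $q_1,\dots,q_J\ge128$, with $q=2\prod_jq_j$ and $n_j=q/q_j$;
- positive rationals $p_j$ with $\sum_jp_j\le1$;
- a rational $\tau\in(0,1/J]$ such that $\rho_j:=\tau/(p_jq_j)\le1/4$ for all $j$.

With probability $p_j$, the data $Y$ consist of the index $j$ and a uniform element of $\Omega^{n_jR}$. We call this *population $j$*, and generate $S$ from it by $W_j=W_{n_j,\rho_j}$. With the remaining probability, $Y$ is a dummy symbol and $S$ is uniform. For fixed parameters and $\mu$, the table has polynomial size.

Write $\psi(x)=f(1/x)=\phi(x)/x$, which is nondecreasing for $x\ge1$.

**Lemma 5:** In the Yes case with $\eta\le1/2$, some mapping with $q$ outputs satisfies $p(u|y)\ge1/(2q)$ and
$$I(S;U)\ge2^{-15}\frac{J^2\tau^2}q,\qquad L_f(U)\le\sum_jp_j\big(\phi(1/2)+\psi(q_j)\big).$$

*Proof:* See Appendix E. ∎

For the No case, let $\Theta(z)=|z|\log(1+|z|)$. This function is convex, with $\Theta(z)\le z^2$ and $\Theta(2z)\le4\Theta(z)$. Moreover,
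$$\Theta(z)/2\le\ell(1+z)\le2\Theta(z)\qquad(z\ge-1).\tag{12}$$
For $z\le0$, this follows from (4). For $z\ge0$, it follows from $\ell(1+z)=\int_0^z\log(1+s)\,ds$ and concavity of the logarithm.

**Lemma 6:** For all $q$ and $M\ge1$, there is an $\eta>0$, independent of $\mu$, such that the following holds in the No case. Let $W=W_{n,\rho}$ with $2\le n\le q$ and $\rho\le1/4$. Every $r\ge0$ on $\Omega^{nR}$ has a truncation $0\le r'\le r$, differing from $r$ on a set of measure less than $1/M$, for which
$$\|Wr'-\mathbb Er'\|_2\le C\rho\sqrt{\|r\|_1\|r\|_2/n}.\tag{13}$$
If $\mathbb Er=1$, then also
$$\mathbb E\,\Theta(Wr'-\mathbb Er')\le C\rho^2\big(1+\mathbb E\,\Theta(r)\big).\tag{14}$$
Here $C$ is an absolute constant.

*Proof:* See Appendix F. ∎

**Theorem 3:** Let $f$ be superlogarithmic, and fix $\delta>0$ and $\kappa>1$. There are $\eta,A_0>0$ such that, for every fixed $\mu$, the problem $\mathrm{SSE}(\eta,\mu)$ reduces in deterministic polynomial time to distinguishing
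$$A_f(\delta)\ge\kappa A_0\qquad\text{from}\qquad A_f(\delta)\le A_0.$$
Under SSEH, it is therefore NP-hard to approximate $A_f(\delta)$ within any constant factor.

*Proof:* See Appendix G. ∎

The mappings used in the Yes case have a constant number of outputs, and their transition probabilities are bounded below by a positive constant. The No bound covers all mappings. Hence Theorem 3 also holds with a fixed output alphabet and a fixed floor as in [1], both depending on $f,\delta,\kappa$.

**Corollary 1:** Assume SSEH. For every superlogarithmic $f$ and every constant factor, there is a $\beta>0$ for which approximating $F_f(\beta)$ within that factor is NP-hard.

*Proof:* Take $\beta=A_0/\delta$ in Theorem 3. In the Yes case, $F_f(\beta)\ge(\kappa-1)A_0$. In the No case, (3) gives $F_f(\beta)\le A_0$. ∎

## IV. Examples

Table I applies the theorems at a fixed positive budget. The power divergence of order $\alpha$ corresponds to
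$$f_\alpha(t)=\frac{t^{1-\alpha}-\alpha-(1-\alpha)t}{\alpha(\alpha-1)}.$$

**Table I. Polynomial-time approximability of (1)**

| Leakage measure | $f(t)$ | Result |
|---|---|---|
| Jensen-Shannon | $t\log\frac{2t}{t+1}+\log\frac2{t+1}$ | $1-\varepsilon$ |
| Le Cam | $(1-t)^2/(2t+2)$ | $1-\varepsilon$ |
| Squared Hellinger | $(1-\sqrt t)^2$ | $1-\varepsilon$ |
| Power, $0<\alpha<1$ | $f_\alpha(t)$ | $1-\varepsilon$ |
| Efficiently computable, $0<\gamma<1$ | $\asymp\log^\gamma(1/t)$ near $0$ | constant factor, randomized |
| Mutual information | $-\log t$ | not decided here |
| $\gamma>1$ | $\asymp\log^\gamma(1/t)$ near $0$ | every constant is hard under SSEH |
| Power, $\alpha>1$ | $f_\alpha(t)$ | every constant is hard under SSEH |
| $\chi^2$ | $(1-t)^2/t$ | every constant is hard under SSEH |

The $\chi^2$ function is strictly convex and smooth on $(0,\infty)$. It therefore meets the regularity assumptions of [1] on the interval determined by the floor. Under SSEH and $\mathrm P\ne\mathrm{NP}$, no deterministic polynomial-time modification of that method can be globally optimal throughout its framework.

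## V. Conclusion

At a fixed budget, the accuracy-privacy trade-off has an approximation scheme for efficiently computable bounded $f$, and a constant-factor approximation for efficiently computable sublogarithmic $f$. Under SSEH, every constant factor is hard for every superlogarithmic $f$.

Three limitations remain. First, we do not classify functions that are neither sublogarithmic nor superlogarithmic, such as $-\log t$ or those of order $\log(1/t)/\log\log(1/t)$. Second, the NP-hardness is conditional on SSEH. Third, the algorithms have large polynomial running times, and we make no claim about their practical speed.

## Appendix A: Proof of Lemma 2

By the properties of (4), we can choose $\theta$ so that $\ell(\theta+(1-\theta)x)\ge(1-\varepsilon)\ell(x)$ for all $x\ge0$.

Let $\varphi(x)=\phi(\theta+(1-\theta)x)$. Then $\varphi$ is convex and $\varphi\le\phi$. Since $f$ is bounded, $\varphi$ has a finite Lipschitz constant $C_1$ on $[0,\infty)$, and its right derivative increases to a finite limit $\varphi_\infty$. Choose $M\ge1$ with $\varphi_\infty-\varphi'_+(M)\le\varepsilon/2$.

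*The posteriors.* For a posterior $Q=rP$ of $U$, put
$$\bar r=\min\{r,M\},\qquad k=\lfloor m\,\mathbb E_P\bar r\rfloor,\qquad r^\circ=\frac{k\,\bar r}{m\,\mathbb E_P\bar r}.$$
Write $r^\circ P=(k/m)P_0$ and $(r-r^\circ)P=(1-k/m)P_1$, where $P_0,P_1$ are probability distributions. Replace $Q$ by the random posterior
$$Q^y=\theta P+(1-\theta)\big(r^\circ P+(1-k/m)\mathbf 1_y\big),\qquad y\sim P_1.$$
Its mean is $\theta P+(1-\theta)Q$. Doing this for every posterior therefore defines a mapping. Convexity and the choice of $\theta$ give $\mathbb E\,\mathcal I(Q^y)\ge(1-\varepsilon)\mathcal I(Q)$.

Since $r^\circ\le\bar r$ and $\mathbb E_P(\bar r-r^\circ)\le1/m$,
$$\begin{aligned}\mathcal L(Q^y)&\le\mathbb E_P\varphi(r^\circ)+\varphi_\infty\mathbb E_P(r-r^\circ)\\&\le\mathbb E_P\varphi(\bar r)+\varphi_\infty\mathbb E_P(r-\bar r)+2C_1/m\\&\le\mathcal L(Q)+\varepsilon/2+2C_1/m.\end{aligned}$$
This proves the leakage bound when $m\ge4C_1/\varepsilon$.

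*The decoders.* Append independent samples $y_1,\dots,y_k\sim P_0$ to the output. They do not change its posterior. Use the decoder
$$d=\theta P_S+\frac{1-\theta}m\Big(\sum_{i\le k}P_{S|y_i}+(m-k)P_{S|y}\Big)\in\mathcal D_{\theta,m}.$$
Fix $s$, and let $x(y')=p(s|y')/p(s)$. Then
$$\Delta:=\frac{d(s)-Q^y_S(s)}{p(s)}=\frac{1-\theta}m\sum_{i\le k}\big(x(y_i)-\mathbb E_{P_0}x\big).$$
We have $\Delta\ge-M$ because $(k/m)P_0\le MP$. Also $d(s)/p(s)\ge\max\{\theta,\Delta\}$. Bounding divergence by $\chi^2$ gives
$$D(Q^y_S\|d)\le\frac M\theta\sum_sp(s)\min\{\Delta^2,|\Delta|\}.$$

For $L>e$, split $x-1$ into its parts on $\{x\le L\}$ and $\{x>L\}$. Let $\Delta=\Delta_1+\Delta_2$ be the corresponding split. Then $\min\{\Delta^2,|\Delta|\}\le4\Delta_1^2+2|\Delta_2|$. On the first set, $(x-1)^2\le2L\ell(x)$. On the second, $x\le\ell(x)/(\log L-1)$. Hence
$$\mathbb E\Delta_1^2\le\frac{2LM}m\mathbb E_P\ell(x),\qquad \mathbb E|\Delta_2|\le\frac{2M}{\log L-1}\mathbb E_P\ell(x).$$
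Since $\sum_sp(s)\mathbb E_P\ell(x)=I(S;Y)$,
$$\mathbb E\,D(Q^y_S\|d)\le\frac{M^2}\theta\Big(\frac{8L}m+\frac4{\log L-1}\Big)I(S;Y).$$
Choose $L$, and then $m$, so that the coefficient is at most $\varepsilon$. ∎

## Appendix B: Proofs of Lemmas 3 and 4

Write $Q=rP$. We use the identity $rh(\log_+r)=r+\phi(r)1_{\{r>1\}}$.

For Lemma 3, observe that $\phi((1+r)/2)\le\phi(1/2)+rh(\log_+r)$. By (6) and monotonicity, $h(x)\le C_0h(a)(1+x/a)^\gamma$ for all $x\ge0$. The claim follows from Jensen's inequality and $\mathbb E_Q\log_+r\le D(Q\|P)+1$.

For Lemma 4, it suffices to decompose each posterior $Q$ with $\mathcal I(Q)>0$ and then average over outputs. On the support of $Q$, define
$$\xi(y)=\sum_sp(s|y)\log\frac{Q_S(s)}{p(s)}.$$
Every $Q'$ on that support satisfies $\mathcal I(Q')\ge\mathbb E_{Q'}\xi$, with equality for $Q'=Q$.

Let $\bar b=\mathbb E_Q\xi_+\ge\mathcal I(Q)$. For $j\ge0$, put $b_j=2^{j-1}\bar b$ and $E_j=\{b_j\le\xi<2b_j\}$. Then
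$$Q(E_j)\le2^{1-j},\qquad \sum_jb_jQ(E_j)\ge\bar b/4.$$
For $t>0$, let
$$E_{j,t}=E_j\cap\{r>t\},\qquad B_{j,t}=\{y\in E_{j,t}:p(y)\ge P(E_{j,t})/(2N)\}.$$
We have $x_{j,t}:=P(B_{j,t})\ge P(E_{j,t})/2$. Each nonempty $B_{j,t}$ forms a cell with $b_j$. Give this cell the weight $x_{j,t}\,dt$. Only finitely many distinct cells occur.

The weighted sum of their conditional distributions is at most $Q$, and
$$\sum_jb_j\int_0^\infty x_{j,t}\,dt\ge\frac12\sum_jb_jQ(E_j)\ge\mathcal I(Q)/8.$$

It remains to bound the weighted sum of $h(a)$, where $a=1+\log(1/x_{j,t})$. If $x_{j,t}\le2^{-j}(1+t)^{-2}$, use $x_{j,t}h(a)\le Cx_{j,t}^{3/4}$. These terms contribute at most $C$ in total.

Otherwise $a\le3+j+2\log_+t$, so (6) gives $h(a)\le C(1+j+h(\log_+t))$. These terms contribute at most
$$C\sum_j(1+j)Q(E_j)+C\,\mathbb E_P[rh(\log_+r)]\le C(1+\mathcal L(Q)).\qquad∎$$

## Appendix C: Proof of Proposition 1

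Let $Q=P(\cdot|B)$. Consider the run in which $a/b\le2^j<2a/b$ and $T$ is the least integer $T\ge0$ with $\lambda_0\ge\nu/a$. By (9),
$$\lambda_{t+1}=\lambda_t^{\gamma+\sigma}\le\lambda_t/2.$$
If $T\ge1$, minimality gives $T\le\lambda_1<\nu/a$. Thus $aT\le\nu$ in all cases.

*Step 1: Weights and posteriors.* These objects are used only in the analysis. In model $0$, set $w(y)=Q(y)$ and $Q_y=\mathbf 1_y$. Given them for model $t$, write $K=K_t$. For a string $z=(s_1,\dots,s_k)$ with $k<K$, define
$$\pi'(z)=\frac1K\sum_v\pi(v)\prod_{i\le k}d_v(s_i),\qquad w'(z)Q_z=\frac1K\sum_vw(v)Q_v\prod_{i\le k}Q_{v,S}(s_i),$$
where $w'(z)$ normalizes $Q_z$ to a probability distribution.

The algorithm draws $z_1,\dots,z_n$ independently from $\pi'$. Give its $i$-th new decoder the posterior $Q_{z_i}$ and the weight
$$\frac{w'(z_i)}{n\pi'(z_i)}\,1\{w'(z_i)\le\Gamma\pi'(z_i)\}.$$
Indices of zero weight are omitted from weighted sums. All remaining posteriors are supported on $B$.

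For model $t$, put
$$\begin{aligned}\bar Q_t&=\sum_vw(v)Q_v,& m_t&=\sum_vw(v),\\ \alpha_t&=1+\sum_vw(v)\log\frac{w(v)}{\pi(v)},& e_t&=\sum_vw(v)D(Q_{v,S}\|d_v),\\ I_t&=\sum_vw(v)\mathcal I(Q_v),& D_t&=\sum_vw(v)D(Q_v\|P).\end{aligned}$$
Primes denote the same sums over all strings $z$, using $w',\pi',Q_z,d_z$. Clearly $\bar Q'=\bar Q_t$.

*Step 2: One round before sampling.* We claim that
$$\alpha'\le\alpha_t+Ke_t,\qquad Ke'\le\alpha_t+Ke_t.\tag{15}$$
Let
$$F_k=\sum_vw(v)Q_{v,S}^{\otimes k},\qquad \Pi_k=\sum_v\pi(v)d_v^{\otimes k},\qquad H_k=\sum_{z\in\mathcal S^k}F_k(z)\log\frac{F_k(z)}{\Pi_k(z)}.$$
The log-sum inequality gives $H_K\le\alpha_t-1+Ke_t$. The chain rule gives
$$H_{k+1}-H_k=\sum_{z\in\mathcal S^k}F_k(z)D(Q_{z,S}\|d_z)\ge0.$$
Therefore $\alpha'=1+K^{-1}\sum_{k<K}H_k\le1+H_K$ and $Ke'=H_K-H_0$. Since $H_0=m_t\log m_t\ge-1$, we obtain (15). Inductively, these bounds also show that the divergences are finite and that $w'\ll\pi'$.

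Next, if $\bar Q_t\le2Q$, then
$$D'\le3a+KI_t.\tag{16}$$
This is trivial if $m_t=0$. Otherwise, draw an index $X\sim w/m_t$. Given $X$, draw $Y\sim Q_X$ and, independently, $S^k\sim Q_{X,S}^{\otimes k}$. Then $Q_z$ is the posterior of $Y$ given $S^k=z$, and
$$I(Y;S^k)\le I(X;S^k)\le kI_t/m_t.$$
Hence $D'\le m_tD(\bar Q_t/m_t\|P)+KI_t$. The first term is at most $m_t\log(2/P(B))-m_t\log m_t\le3a$.

*Step 3: Sampling.* Condition on model $t$ and its history. The expectation of each new weighted sum is the corresponding primed sum, with the strings satisfying $w'>\Gamma\pi'$ deleted. All deleted terms are nonnegative. Thus the conditional expectations of $\alpha_{t+1}$, $e_{t+1}$, $D_{t+1}$ and $\bar Q_{t+1}(y)$ are at most their primed counterparts.

Because $x\log x\ge-1$, the deleted weight is at most $\alpha'/\log\Gamma$. Independence of the samples bounds the conditional variance of $\bar Q_{t+1}(y)$ by $\Gamma\bar Q_t(y)/n$.

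*Step 4: The errors stay bounded.* For $t<T$, let $\beta_t=\mathbb E[\alpha_t+K_te_t]$. Then $\beta_0=a$, and (15) gives
$$\beta_{t+1}\le\beta_t(1+K_{t+1}/K_t),\qquad \mathbb Ee_{t+1}\le\beta_t/K_t.\tag{17}$$
We have $K_{t+1}/K_t\le2\lambda_t^{-\sigma^2}$ and $\lambda_t\ge2^{T-t}\Lambda$. Hence (9) gives $\beta_t\le3a/2$ and $\mathbb Ee_t\le b/32$. To leave room for rounding, we use only
$$\beta_t\le2a,\qquad \mathbb Ee_t\le b/16.\tag{18}$$

*Step 5: Enough weight survives.* Step 3 and (18) give
$$\mathbb Em_t\ge1-\frac{2aT}{\log\Gamma}\ge\frac34.$$
Let $\mathcal E_t$ be the event that $\bar Q_{t'}\le2Q$ for all $t'\le t$. For $y\in B$, the process $\bar Q_t(y)$ is a supermartingale starting at $Q(y)$. Its martingale part has variance at most $T\Gamma Q(y)/n$. The maximal inequality and $Q(y)\ge1/(2N)$ give
$$\Pr(\mathcal E_T^c)\le\frac{2N^2T\Gamma}n\le\frac1{4\Gamma}.$$
Since $m_t\le\Gamma$, it follows that $\mathbb E[m_t1_{\mathcal E_t}]\ge1/2$.

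*Step 6: Choosing the round.* Put $x_t=\mathbb E[I_t1_{\mathcal E_t}]/b$. The definition of a cell gives $x_t\ge1/2$. Let $t$ be the first index with $x_t\ge\lambda_t^\gamma$, or let $t=T$ if there is none. This index is nonrandom.

Use model $t$, multiply its weights by $1_{\mathcal E_t}$, and set $\lambda=\lambda_t$. Since $\lambda_T=\Lambda$, (10) holds with $c=1/(2\Lambda^\gamma)$. The second bound in (11) follows from (18) and $\mathsf I\ge b/2$.

For the first bound, if $t=0$ then $D_0\le a+\nu\le2a\lambda_0$. If $t\ge1$, then $x_{t-1}<\lambda_{t-1}^\gamma$, so (16) gives
$$\mathbb E[D_t1_{\mathcal E_t}]\le3a+K_{t-1}b\lambda_{t-1}^\gamma\le3a+4a\lambda_{t-1}^{\sigma+\gamma}\le7a\lambda_t.\qquad∎$$

## Appendix D: Proof of Theorem 2

We may assume $I(S;Y)>0$. First let $\delta\ge1$, and write $A=A_f(\delta)$.

Take any mapping and replace each posterior $Q$ by $(Q+P)/2$. Lemma 3 with $a=1$, together with $I(Y;U)\le\log N$, bounds the resulting leakage by $C\nu$. Applying this to $U=Y$ gives $A\ge cI(S;Y)/\nu\ge2^{-\mathrm{poly}}$.

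Apply Lemma 4 to a feasible mapping of accuracy at least $A/2$, and discard the cells with $b_i<A/32$. Since $\sum_i\omega_i\le1$, the remaining cells satisfy $\sum_i\omega_ib_i\ge A/32$. They also satisfy $a_i/b_i\le2^{j_{\max}}$ for a polynomial $j_{\max}$.

For each remaining cell, let $\lambda^{(i)}$, $w_i(v)$ and $Q_{i,v}$ be given by Proposition 1. Form a mapping in which $Q_{i,v}$ has probability
$$\tfrac14\,\omega_i\,(\lambda^{(i)})^{-\gamma}\,w_i(v)$$
and carries its associated decoder. These posteriors use at most $P/2$. The remaining mass forms one more posterior, of density at most $2$, with decoder $P_S$ and zero gain.

Now average every posterior with $P$ and every decoder with $P_S$. All decoders then lie in $\mathcal D$. Let $\mathcal G$ and $L$ be the gain and leakage of this random mapping. Averaging at least halves each decoding error, by joint convexity of $D$. So (5), (10) and (11) give
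$$\mathbb E\mathcal G\ge\frac14\sum_i\omega_i(\lambda^{(i)})^{-\gamma}\Big(\frac{\mathsf I_i}8-\frac{\mathsf I_i}{16}\Big)\ge cA.$$
Lemma 3, Hölder's inequality, (11) and $\sum_vw_i(v)\le2$ give
$$\mathbb EL\le C+C\sum_i\omega_i(\lambda^{(i)})^{-\gamma}h(a_i)(2+7\lambda^{(i)})^\gamma\le C\delta.$$
As shown above, $L\le C\nu$ always.

Let $Z\in[0,A]$ be the value of (7) after one execution of step 1. By Lemma 1, for every $c'>0$,
$$cA\le\mathbb E[Z(1+L/\delta)]\le Cc'A+C\nu A\Pr(Z>c'A).$$
For small $c'$, the last probability is at least $c/\nu$. Step 2 raises it above $3/4$.

For $\delta<1$, use $A_{\mathcal D}(\delta)\ge\delta A_{\mathcal D}(1)$ and $A_f(1)\ge A_f(\delta)$.

*Running time.* The list has polynomial size, and $\log K_t$ is polynomial in the input length. The predictor (8) depends only on the symbol counts of $z$. These counts can be generated from successive binomial variables. Rejection sampling [15, Ch. X] produces each binomial variable in polynomial time, with exponentially small total variation error.

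Evaluate (8) using logarithms, and store a rational distribution $\tilde d\ge(1-2^{-p})d$ of polynomial bit length. Use $\tilde d$ as the decoder in the next round. This adds at most $2^{1-p}$ to $\mathbb Ee_t$, and at most $2^{1-p}K_{t+1}$ to the first recursion in (17). If $2^{1-p}\nu\max_tK_t\le1/32$, the bounds (18) remain valid. A polynomial $p$ suffices, and the overall success probability is at least $2/3$. ∎

## Appendix E: Proof of Lemma 5

For $y$ in population $j$, let $F(y)$ be the set of $u\in[q]$ such that some entry of $y$ lies in $V_0\times\{u\}$. If $|F(y)|\le4n_j$, assign probability $1/(8n_j)$ to each element of $F(y)$, and spread the remaining probability uniformly over $[q]$. For every other $y$, let $U$ be uniform.

By symmetry, $U$ is uniform. In population $j$, the density $r=q\,p(u|y)$ lies in $[1/2,q_j]$, so $\phi(r)\le\phi(1/2)+r\psi(q_j)$. On the dummy symbol, $r=1$. This proves the leakage bound and the floor.

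Let $X$ count the entries of $S$ in $V_0\times\{U\}$. Under $P_SP_U$, it is binomial with mean $m_0=\mu R/q\le2/q$.

Under the true law, consider a retained entry in population $j$ that takes a $G$-step. With probability at least $\mu/2$, its vertex starts and ends in $V_0$. By Markov's inequality, fewer than $4n_j$ other entries of $Y$ have vertices in $V_0$ with conditional probability at least $1/2$. On these events, $U$ equals the label of the entry with probability at least $1/(8n_j)$. A replaced entry lies in $V_0\times\{U\}$ with probability $\mu/q$. Therefore
$$\mathbb EX-m_0\ge\sum_jp_j\rho_j\Big(\frac1{32n_j}-\frac2q\Big)\ge\frac{J\tau}{64q}.$$

For $0\le\theta\le1$, the variational formula for divergence gives
$$I(S;U)\ge\theta\,\mathbb EX-m_0(e^\theta-1)\ge\frac{\theta J\tau}{64q}-\frac{2\theta^2}q.$$
Take $\theta=J\tau/256$. ∎

## Appendix F: Proof of Lemma 6

*Step 1: Small sets.* Let $E\subseteq V$ have measure at most $L\mu$, where $L\ge1$. In the No case,
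$$\langle1_E,G1_E\rangle\le2L^2\eta\mu.$$
If $|E|\le\mu|V|$, this follows by enlarging $E$. Otherwise, average over subsets of $E$ of size $\mu|V|$. Each pair of vertices is retained with probability at least $1/(2L^2)$.

For $0<\theta\le1$, the set $E\cup\{G1_E>\theta\}$ has measure at most $2L\mu/\theta$. Hence $\|G1_E\|_2^2\le\theta L\mu+8L^2\eta\mu/\theta^2$. Take $\theta=\eta^{1/3}$. By projecting onto $V$, we find that every $E\subseteq\Omega$ of measure at most $L\mu$ satisfies
$$\|G1_E\|_2^2\le9(qL)^2\eta^{1/3}\mu.\tag{19}$$

*Step 2: Indicator functions.* We show that, for sufficiently small $\eta$, every $B\subseteq\Omega^{nR}$ of measure $x\ge1/M$ satisfies
$$\|W1_B/x-1\|_2^2\le4\big((2/x)^{13\rho^2/n}-1\big).\tag{20}$$

Put $H=2/x\in[2,2M]$. Draw an input with density $g=(1+1_B/x)/2$, and let $X_1,\dots,X_{nR}$ be its uniformly permuted entries. Their law is exchangeable, and the ratio of any two values of its density is at most $H$.

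Fix $i\le R$, and condition on $X_1,\dots,X_{i-1}$. At least $nR/2$ entries remain, and their joint divergence from uniform is at most $\log H$. Divergence from a product measure is superadditive over coordinates. By exchangeability, the conditional density $1+u$ of $X_i$ therefore satisfies
$$1+u\le H,\qquad d:=\mathbb E\,\ell(1+u)\le\frac{2\log H}{nR}.$$
By (4), the set $E=\{u>1\}$ has measure at most $3d\le3\mu\log(2M)$, and $\|u1_{E^c}\|_2^2\le3d$. Hence
$$\|Gu\|_2^2\le6d+8M^2\|G1_E\|_2^2\le\frac{13\log H}{nR}.$$
The last inequality follows from (19) once $\eta$ is small in terms of $q$ and $M$, because $\mu R\le2$, $n\le q$ and $H\ge2$.

The conditional density of the $i$-th output is $1+\rho Gu$. Given only the earlier outputs, its density is a mixture of such densities. Its squared $L^2$ norm is therefore at most $1+13\rho^2\log H/(nR)$. Integrating the outputs one at a time gives $\|Wg\|_2^2\le H^{13\rho^2/n}$. Since $Wg-1=(W1_B/x-1)/2$, this proves (20).

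The exponent $13\rho^2/n$ is below $1/2$. Convexity in the exponent gives the first bound below, and $D\le\log(1+\chi^2)$ gives the second:
$$\|W1_B-x\|_2\le C\rho n^{-1/2}x^{3/4},\qquad \mathbb E\,\ell(W1_B/x)\le C\rho^2\log(2/x).\tag{21}$$

*Step 3: General functions.* Let $B_t=\{r>t\}$ have measure $x_t$. Put $t_0=\inf\{t\ge0:x_t<1/M\}$ and $r'=\min\{r,t_0\}$. Then $r'$ differs from $r$ on a set of measure less than $1/M$, and
$$Wr'-\mathbb Er'=\int_0^{t_0}(W1_{B_t}-x_t)\,dt.$$
We may assume $r\not\equiv0$. Use $x_t\le\min\{\|r\|_1/t,\|r\|_2^2/t^2\}$ and split at $t=\|r\|_2^2/\|r\|_1$. This gives
$$\int_0^\infty x_t^{3/4}\,dt\le6\sqrt{\|r\|_1\|r\|_2},$$
so (21) proves (13).

If $\mathbb Er=1$, then $t\mapsto x_t$ is a probability density. Convexity of $\Theta$, (12) and (21) give
$$\mathbb E\,\Theta(Wr'-\mathbb Er')\le C\rho^2\int_0^\infty x_t\log(2/x_t)\,dt.$$
Gibbs' inequality against the density $(1+t)^{-2}$ gives
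$$\int_0^\infty x_t\log(1/x_t)\,dt\le2\int_0^\infty x_t\log(1+t)\,dt\le2\,\mathbb E\,\Theta(r).$$
This proves (14). ∎

## Appendix G: Proof of Theorem 3

We choose $J,q_j,p_j,\tau$ first, then $M$, and finally $\eta\le1/2$. None of them depends on $\mu$ or on the graph.

*Removing large densities.* Consider a No instance and a mapping with $L_f(U)\le\delta$. For an output $u$, let $r$ be its posterior density and $r_j$ the restriction to population $j$. Let $r_j'$ be the truncation from Lemma 6. Let $r''$ equal $r_j-r_j'$ on population $j$ and zero on the dummy symbol. Then
$$\frac{P_{S|u}}{P_S}-1=g_u+g_u'',$$
where
$$g_u=\sum_jp_j(W_jr_j'-\mathbb Er_j'),\qquad g_u''=\mathbb E[r''(Y)|S]-\mathbb E_Pr''.$$
Both terms of $g_u''$ are nonnegative, so Jensen's inequality gives $\mathbb E\,\Theta(g_u'')\le2\,\mathbb E_P\Theta(r'')$.

Since $f$ is superlogarithmic, $\varepsilon_L=\sup_{x\ge L}\Theta(x)/\phi(x)$ tends to $0$ as $L\to\infty$. The support of $r''$ has probability at most $1/M$, so
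$$\mathbb E_P\Theta(r'')\le\Theta(L)/M+\varepsilon_L\,\mathbb E_P\phi(r).$$
Write $\mathbb E_u$ for the average over outputs. Use (12) and $\Theta(x+y)\le2\Theta(x)+2\Theta(y)$. By choosing $L$, and then $M$, sufficiently large, we obtain
$$I(S;U)\le4\,\mathbb E_u\mathbb E\,\Theta(g_u)+\tau^2/q^2.\tag{22}$$

In both cases below, each $q_j\ge128$ is large enough that $\psi(q_j)\ge\max\{\delta,\phi(1/2)\}$.

*Case 1: $\liminf_{x\to\infty}\psi(x)/x=0$.* Take $J=1$ and $p_1=\tau=1$. Then $q=2q_1$ and $\rho_1=1/q_1$.

In the Yes case, use the mapping of Lemma 5 with probability $\delta/(2\psi(q_1))$, and send a blank otherwise. This gives
$$A_f(\delta)\ge\frac{c\,\delta}{q_1\psi(q_1)}.$$
In the No case, (14), (22) and $\Theta(x)\le C(1+\phi(x))$ for $x\ge0$ give
$$A_f(\delta)\le\frac{C(1+\delta)}{q_1^2}.$$
Since $\psi$ is monotone, $q_1/\psi(q_1)$ is unbounded over the integers. We can therefore make the ratio of these bounds exceed $\kappa$.

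*Case 2: $\liminf_{x\to\infty}\psi(x)/x>0$.* Now $x/\psi(x)$ is eventually bounded. Above any sufficiently large threshold, choose an integer $q_j$ at which this ratio is at least half its supremum over the integers above that threshold. Then $x/\psi(x)\le4q_j/\psi(q_j)$ for all real $x\ge q_j$. Consequently,
$$\frac{x^2}{q_j}\le x+\frac{4\phi(x)}{\psi(q_j)}\qquad(x\ge0).\tag{23}$$

For a given $J$, choose $q_1,p_1,q_2,p_2,\dots$ successively so that (23) holds and
$$\frac\delta{4J\psi(q_j)}\le p_j\le\frac\delta{2J\psi(q_j)},\qquad \sqrt{q_j}\ge\frac J{p_i}\quad(i<j).\tag{24}$$
Then choose $\tau$ small enough for the construction. In the Yes case, the mapping of Lemma 5 has leakage at most $\delta$, so
$$A_f(\delta)\ge2^{-15}J^2\tau^2/q.\tag{25}$$

In the No case, put $a_j=\|r_j\|_1/\sqrt{q_j}$ and $b_j=\|r_j\|_2/\sqrt{q_j}$, which depend on $u$. By (13) and Cauchy-Schwarz,
$$\|g_u\|_2^2\le\frac{C\tau^2}q\Big(\sum_j\sqrt{a_jb_j}\Big)^2\le\frac{C\tau^2}q\Big(\sum_ja_j\Big)\Big(\sum_jb_j\Big).\tag{26}$$

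Every feasible mapping satisfies
$$\mathbb E_u\|r_j\|_1=1,\qquad \|r_j\|_1\le1/p_j,\qquad \sum_jp_j\,\mathbb E_u\mathbb E\,\phi(r_j)\le\delta.$$
Thus (23) and (24) give $\sum_j\mathbb E_ub_j^2\le17J$. For $i<j$, they also give
$$\mathbb E_u[a_ia_j]\le\frac1{p_i\sqrt{q_j}}\le\frac1J.$$
Since $a_j\le b_j$, it follows that
$$\mathbb E_u\Big(\sum_ja_j\Big)^2\le18J,\qquad \mathbb E_u\Big(\sum_jb_j\Big)^2\le17J^2.$$
Apply Cauchy-Schwarz to (26), and use (22) with $\Theta(z)\le z^2$. We obtain
$$A_f(\delta)\le CJ^{3/2}\tau^2/q$$
with an absolute constant $C$. The ratio of (25) to this bound exceeds $\kappa$ for large $J$.

In either case, take $A_0$ to be the No bound. ∎
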